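# Sharp Limits of Max Scalar Scheduling: Queue Tails and Arrival Tails under I.I.D. Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leonardi showed that the max scalar policy driven by the gradient of a weak or strong potential is throughput optimal for bounded arrivals, and keeps all polynomial moments of the backlog finite. We determine how far these guarantees extend under i.i.d. arrivals and static service constraints, with the conditions on potentials imposed uniformly and in norm. For weak potentials, polynomial moments are all that can be guaranteed: for every $\omega(x)\to\infty$, some weak potential produces a stationary tail of at least $x^{-\omega(x)}$ under bounded arrivals. Under such arrivals every strong potential gives a stretched exponential bound, but the exponent can be arbitrarily small. Boundedness of the arrivals can be relaxed to an exponential moment for the weak class, and to finiteness of all polynomial moments for the strong class. Neither condition can be relaxed further. The examples are single-hop contention graphs with 14 queues. In larger networks with Pareto batches at one queue, a strong potential can deliver an arbitrarily small fraction of the admissible traffic offered.

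## I. Introduction

The max weight policy of Tassiulas and Ephremides [15] stabilizes a network of constrained queues throughout the interior of its capacity region. Leonardi [7] extended this result to a large family of policies, in which the vector of queue weights is the gradient of a *potential* $G$. The potential need not be diagonal, convex or monotone. It is called *weak* when its growth is sub-exponential, and *strong* when its growth is polynomial. In both cases, bounded arrivals lead to a backlog with finite polynomial moments of every order.

For max weight itself much more is true in single-hop networks. Bounded arrivals give exponential tails [4], [13], and rate stability needs only the existence of arrival rates [11]. One might therefore expect both the conclusion and the arrival assumption of [7] to be artifacts of the proof.

We show that little improvement is possible, and we find exactly how much. For i.i.d. arrivals and static constraints, and with the definitions of Sect. II, the answer is as follows.

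| Class of potentials | Best guarantee on the backlog, under bounded arrivals | Weakest tail condition on arrivals that guarantees stability |
|---|---|---|
| weak | all polynomial moments | some exponential moment |
| strong | some stretched exponential moment | all polynomial moments |

Each entry is a statement about the whole class. The potentials that prove sharpness depend on the bound to be violated.

Sect. II fixes the model and Sect. III discusses earlier work. Sect. IV recalls two criteria for Markov chains, Sect. V states the results, and Sect. VI concludes. The proofs are in the Appendix.

## II. Preliminary definitions and notations

There are $M$ queues and time is slotted. The row vector of queue lengths starts at $0$ and obeys
$$X_{t+1}=X_t+A_t-D_t(I-R).$$
The routing matrix $R$ is a nilpotent $0/1$ matrix with at most one $1$ in each row. Traffic is *single-hop* when $R=0$. The arrival vectors $A_t\in\mathbb N^M$ are i.i.d. with mean $\Lambda$. The departure vector satisfies $D_t\le X_t$ and belongs to a finite set $\mathcal D\subset\mathbb N^M$ that is closed under decreasing coordinates.

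We write $\partial_mG$ for a partial derivative, and $\partial^hG$ for the array of all partial derivatives of order $h$. The norm $\|\cdot\|$ of a vector or array is the sum of the absolute values of its entries, so $\|X\|$ is the total backlog. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

### A. Potentials

Given $G:\mathbb R_+^M\to\mathbb R$, let $P(X)=\nabla G(X)(I-R)^T$ be the vector of pressures. The *$\nabla G$-max scalar* policy maximizes $\langle P(X_t),D\rangle$ over $D\in\mathcal D$ with $D\le X_t$. Ties are broken by any fixed rule.

**Definition 1.** A function $G\in C^2(\mathbb R_+^M)$ is a *weak potential* if the following hold, all limits being uniform as $\|X\|\to\infty$.

- **(G1)** $G(X)/\|X\|\to\infty$ and $\|\nabla G(X)\|\to\infty$.
- **(G2)** $\|\nabla G\|=o(G)$ and $\|\partial^2G\|=o(\|\nabla G\|)$.
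- **(G3)** $P_m(X)\le0$ whenever $x_m=0$, and $\liminf \max_mP_m(X)/\|\nabla G(X)\|>0$.

It is a *strong potential of order $h_0$* if, in addition, $G\in C^\infty$, $\partial^{h_0}G$ is bounded, and $\|\partial^{h+1}G\|=o(\|\partial^hG\|)$ for every $h<h_0$.

**Remark.** These are the hypotheses of [7, Theorems 5 and 6], with three adjustments.

1. Limits in [7] are taken along rays. We take them uniformly, as a drift argument requires.
2. Divergence of $\|\nabla G\|$ is a lemma in [7], and is part of the definition here.
3. Sub-exponential growth is expressed in [7] through quotients of directional derivatives, whose denominators can vanish even for $\sum_m x_m^2$. We use instead the estimates (G2), which [7] derives from those quotients and states directly for diagonal potentials.

The first two adjustments only shrink the classes. As for the third, Appendix D shows that the weak examples can also be made to satisfy the norm form of the Hessian quotient condition, at the cost of two idle queues.

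For single-hop traffic, we call $G$ *positive* if $\partial_mG(X)>0$ whenever $x_m\ge1$. The policy then always selects a maximal feasible departure vector.

### B. Example

For $n\ge4$, the single-hop network $\mathcal N_n$ has $3n+2$ queues. There are $3n$ *grid queues* $(i,j)$, arranged in rows $i=1,\dots,n$ and columns $j=1,2,3$. There are also two *counters* $u$ and $v$.

In each slot the network may serve a subset of one row, a subset of one column, or one counter alone. Every served queue releases one customer. These are the independent sets of a contention graph.

*Test traffic* for $\mathcal N_n$ is independent across queues and slots, and has the following form.

- Each grid queue has Bernoulli arrivals of rate $\lambda>1/n$.
- Counter $v$ has Bernoulli arrivals of rate $\lambda_v>0$.
- Counter $u$ receives a batch distributed as $B$, where $\Pr\{B\ge2\}>0$.
- The load $3\lambda+\lambda_v+\mathbb E B$ is less than $1$.

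The load can be any number in $(3/n,1)$. Serving columns carries the grid traffic. Serving only rows does not, because $n\lambda>1$.

### C. Stability definitions and capacity region

Arrivals are *admissible* if $\Lambda(I-R)^{-1}+\epsilon\mathbf 1$ lies in the convex hull of $\mathcal D$ for some $\epsilon>0$. Test traffic is admissible.

As in [7], the chain $X_t$ is assumed irreducible on the states it can reach. This holds automatically in $\mathcal N_n$ under test traffic and a positive potential, since a long run of slots without arrivals empties the network.

The network is *stable* if the chain is positive recurrent. Its stationary law is then denoted by $\pi$. It is *$F$-stable* if, moreover, $\mathbb E_\pi F(\|X\|)<\infty$.

## III. Previous Work and Paper Contribution

Shah, Tsitsiklis and Zhong [13] proved exponential tails for the weights $x_m^\alpha$, $\alpha>0$; see also [4]. Ross and Bambos [11] proved rate stability of projective cone schedulers for arbitrary traces with admissible rates. Meyn [9] treated perturbations of monotone functions with Lipschitz gradient, assuming finite second moments. Heavy-tailed arrivals under max weight are studied in [8], [14], where they damage delay but not throughput. For general potentials, the guarantee we start from is the finiteness of all polynomial moments [7, Corollary 2].

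The closest lower bound is due to Gamarnik and Meyn [5]. In multiclass networks with light-tailed primitives, a stable fluid limit implies finiteness of all polynomial moments [2]. They designed a randomized policy for a particular Rybko–Stolyar network whose fluid limit is stable, and for which $\mathbb E_\pi\|X\|^{\log\|X\|}=\infty$.

In our examples the exponent $\log x$ is replaced by an arbitrary divergent function. The policy is a deterministic max scalar policy, and it is stable for all admissible bounded traffic. It does not drain the network in linear time, so we do not sharpen the result of [5] on fluid limits. A stable network with an unstable fluid model was given earlier by Bramson [1].

We share with [5] the idea of following an unstable rule for a long but finite time. The geometric growth of exhaustive service cycles goes back to [6], [12]. The inefficient rows of $\mathcal N_n$ play the role of the small maximal independent sets of the six-cycle in [3].

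The contributions of this paper are:

1. a way to program an unstable polling rule into a smooth potential, with queue lengths acting as loop counters;
2. the resulting lower bounds on tails, and examples of instability and throughput loss;
3. matching upper bounds, based for strong potentials on the inequality $\|\nabla G\|\le CG^{1-\kappa}$ with $\kappa>0$.

## IV. Markov State and Lyapunov Stability Criteria

The vector $X_t$ is a Markov chain, and we use two standard facts about it [10].

**Drift criterion.** Let $V,f\ge0$ with $f(X)\to\infty$. Suppose that $\mathbb E[V(X_{t+1})\mid X_t=X]$ is finite for every $X$, and is at most $V(X)-f(X)$ outside a finite set. Then the network is stable and $\mathbb E_\pi f<\infty$.

**Cycle formula.** Let $T_0$ be the first return time to the empty state. The network is stable if and only if $\mathbb ET_0<\infty$. In that case $\pi(\mathcal A)/\pi(0)$ is the mean number of visits to $\mathcal A$ during $[0,T_0)$. Hence
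$$\pi(\mathcal A)\ge\pi(0)\Pr\{X_t\in\mathcal A\text{ for some }t<T_0\}.\tag{1}$$

## V. Main Results

We begin with the improvements that are possible.

**Theorem 1.** *Consider any network of Sect. II with admissible i.i.d. arrivals, under the $\nabla G$-max scalar policy.*

*(a) If $G$ is a weak potential and $\mathbb Ee^{s\|A_t\|}<\infty$ for some $s>0$, the network is $x^h$-stable for every $h$.*

*(b) If $G$ is a strong potential of order $h_0$ and $\mathbb E\|A_t\|^{h_0}<\infty$, the network is stable.*

*(c) If $G$ is a strong potential of order $h_0$ and the arrivals are as in (a), the network is $\exp(x^\gamma)$-stable for $0<\gamma<2^{1-h_0}$.*

For bounded arrivals, (a) and (b) are due to [7]. The next theorem shows that the conclusions of (a) and (c) have the right form.

**Theorem 2.** *Consider $\mathcal N_n$, $n\ge4$, under any test traffic with bounded $B$.*

*(a) For every function $\omega(x)\to\infty$ there is a positive weak potential such that*
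$$\pi\{\|X\|\ge x\}\ge x^{-\omega(x)}\quad\text{for all large }x.$$

*(b) For every $\gamma>0$ there is a positive strong potential such that*
$$\pi\{\|X\|\ge x\}\ge \exp(-x^\gamma)\quad\text{for all large }x.$$

**Corollary 1.** *Let $F\ge1$ be nondecreasing, and consider bounded admissible i.i.d. arrivals.*

*(a) $F$-stability holds for all networks and all weak potentials if and only if $F$ is bounded by a polynomial.*

*(b) It holds for all networks and all strong potentials if and only if $\log F(x)=O(x^\gamma)$ for every $\gamma>0$.*

The assumptions on arrivals are also exact. Every batch law that violates them is destabilized by some member of the class.

**Theorem 3.** *Consider $\mathcal N_n$, $n\ge4$, under any test traffic.*

*(a) The network is stable for every positive weak potential if and only if $\mathbb Ee^{sB}<\infty$ for some $s>0$.*

*(b) It is stable for every positive strong potential if and only if $\mathbb EB^p<\infty$ for every $p$.*

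When the tail of $B$ is heavy at all scales, throughput itself is lost.

**Theorem 4.** *Consider $\mathcal N_n$, $n\ge4$, under test traffic. Suppose that, for all large $y$, either*

*(a) $\Pr\{B\ge y\}\ge\exp(-y^\beta)$ with $0<\beta<1/2$, or*

*(b) $\Pr\{B\ge y\}\ge y^{-\alpha}$ with $\alpha<\infty$.*

*Then there is a positive potential, weak in case (a) and strong in case (b), such that almost surely at most three customers depart in every sufficiently late slot. In particular,*
$$\liminf_{t\to\infty}\|X_t\|/t\ge3(n\lambda-1)>0\quad\text{almost surely.}$$

**Remark.** With $\lambda=1/4$ and $n>4$, these policies deliver at most a fraction $4/n$ of the offered traffic. The mean of $B$ may be arbitrarily small, and in case (a) all its polynomial moments may be finite. By Theorem 1, truncating $B$ at any level restores stability.

### A. Potentials that amplify a backlog

The lower bounds come from one construction, whose main property is the following.

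**Proposition 1.** *Let $\Phi\ge1$ be nondecreasing, with $\log\Phi(y)=o(y)$. There is a positive weak potential on $\mathcal N_n$ such that the following holds under any test traffic, for all large $y$. From any state with $x_u\ge y$ and all other queues empty, the backlog reaches $\Phi(y)$ before the network empties, with probability at least $1/2$.*

*If $\Phi(y)=y^p$ for $y\ge1$, with $p$ a positive integer, the potential can be taken strong, of order $32p+41$.*

Here is the idea. The range of a counter is cut into bands, and each band names a row. Inside a band, each queue of the named row has weight about $W$ unless it is nearly empty. The counter has weight about $2.5W$, and the other grid queues have much less.

The named row, of weight $3W$, is thus served until one of its queues is nearly empty. The counter then wins and moves down to the next band. Columns are never selected, so the policy polls the rows, and the polling rounds grow geometrically. The potential still falls, because leaving a band releases more potential than the next row contains.

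In our construction, the smoothing needed for (G2) limits one counter of length $y$ to amplifications such as $\exp(y^\beta)$ with $\beta<1/2$. To go further, $u$ first keeps $v$ waiting until $v$ is long enough, and then $v$ runs the same program.

## VI. Conclusions

For i.i.d. arrivals and static constraints, we have found exactly which moments of the backlog weak and strong potentials guarantee, and which arrival tails each class tolerates. The distinction between the two classes was made in [7] to handle Markov modulation. It turns out to separate their behavior already under i.i.d. traffic.

We have not determined the best exponent in Theorem 1(c) for a given order $h_0$. Nor have we determined whether convex or polynomial potentials can behave like our examples.

## Appendix A. Proof of Theorem 1

Adding a constant, we may assume $G\ge1$. Suppose that $X$ and $X+Y$ lie in the orthant and $Y\ge-C\mathbf 1$. By (G2) and Gronwall's inequality, for large $X$ and $0\le s\le1$,
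$$\|\nabla G(X+sY)-\nabla G(X)\|\le(e^{\eta\|Y\|}-1)\|\nabla G(X)\|,\tag{2}$$
where $\eta=\eta(X)\to0$. Taking $Y=-x_me_m$ and using (G3), we get
$$x_m\le C\ \Longrightarrow\ P_m(X)\le o(\|\nabla G(X)\|).\tag{3}$$

**Lemma 1.** *A strong potential $G\ge1$ of order $h_0$ satisfies $\|\nabla G\|\le CG^{1-2^{1-h_0}}$.*

*Proof.* For large $X$, choose $m$ with the largest pressure. By (G3) and (3), $x_m\ge1$, so the step from $X$ to $X-e_m(I-R)$ stays in the orthant. By (2), $G$ decreases along the whole step, by at least $c\|\nabla G(X)\|$ in total. Fix a compact set $\mathcal K$ outside which this holds, and outside which $\|\partial^hG\|\le\|\nabla G\|$ for $1\le h\le h_0$.

Suppose that $1\le h<h_0$ and $\|\partial^{h+1}G\|\le CG^{1-\kappa}$ everywhere. This is true for $h+1=h_0$ with $\kappa=1$. Fix $X$, and put $L=G(X)$ and $N=\|\partial^hG(X)\|$.

Along successive steps from $X$ we have $G\le L$. One step therefore changes $\|\partial^hG\|$ by at most $\Delta=CL^{1-\kappa}$.

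Suppose $N>4\Delta+2\max_{\mathcal K}\|\partial^hG\|$. Then the first $\lfloor N/(2\Delta)\rfloor\ge N/(4\Delta)$ steps start at points where $\|\partial^hG\|\ge N/2$. These points lie outside $\mathcal K$, so each step lowers $G$ by at least $cN/2$. Hence $L\ge cN^2/\Delta$, that is, $N\le CL^{1-\kappa/2}$.

The same bound is immediate for smaller $N$. Thus $\kappa$ is halved each time $h$ decreases by one, and the lemma follows. ∎

**Drift.** We follow [7], allowing unbounded arrivals. Let $\tilde D$ maximize $\langle P(X),\cdot\rangle$ over all of $\mathcal D$. The feasible vector $\min(\tilde D,X)$ differs from $\tilde D$ only in coordinates where $x_m\le C$. The convex hull of $\mathcal D$ contains $\Lambda(I-R)^{-1}+\epsilon e_m$ for every $m$. By (3), the selected vector $D$ therefore satisfies
$$\langle P,D\rangle\ge\langle\nabla G,\Lambda\rangle+\epsilon\max_mP_m-o(\|\nabla G\|).$$
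For $Y=A_t-D(I-R)$ and large $X$, this gives $\langle\nabla G(X),\mathbb EY\rangle\le-c\|\nabla G(X)\|$.

By (2), the remainder $G(X+Y)-G(X)-\langle\nabla G(X),Y\rangle$ is at most
$$\|Y\|(e^{\eta\|Y\|}-1)\|\nabla G(X)\|.$$
Under the assumptions of (a), its mean is $o(\|\nabla G(X)\|)$ by dominated convergence. Under those of (b), Taylor's theorem bounds the remainder by
$$C\sum_{h=2}^{h_0-1}\|\partial^hG(X)\|\,\|Y\|^h+C\|Y\|^{h_0},$$
whose mean is again $o(\|\nabla G(X)\|)$.

Finally, $\mathbb EG(X+Y)$ is finite for every $X$, because $G\le e^{o(\|X\|)}$ in case (a) and $G=O(\|X\|^{h_0})$ in case (b). The drift criterion gives stability and $\mathbb E_\pi\|\nabla G\|<\infty$ in both cases. This proves (b).

**Moments.** If $G$ is a weak potential, so is $G^{h+1}$, and it defines the same policy. Hence $\mathbb E_\pi G^h<\infty$ for all $h$ under the assumptions of (a). By (G1), this proves (a).

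For (c), Lemma 1 gives $G^{\gamma-1}\|\nabla G\|\to0$. By the chain rule, $V=\exp(G^\gamma)$ is then a weak potential defining the same policy. So $\mathbb E_\pi V<\infty$, and (G1) completes the proof. ∎

## Appendix B. Construction of the potentials

A *scale* is a power $r$ of $4$ with $r\ge r_0$. The constant $r_0$ is chosen last, and large enough for the estimates of Lemmas 2–4. A *profile* is a pair of nondecreasing sequences $H=H_r$ and $W=W_r$ with
$$H\ge r^2,\qquad W\ge H^2,\qquad \log W+\log^2H=o(r).$$
At each scale put
$$\sigma=\Big(\frac r{\log W+\log^2H}\Big)^{1/3},\qquad a=\frac r\sigma,\qquad K=2n\lceil\sigma\log H\rceil,\qquad \ell=\frac rK .$$
Then $\sigma\to\infty$, $\sigma\le r^{1/3}$, $K\le r$, and
$$a/\sigma\ge\sigma\log W,\qquad \ell/\sigma\ge\sigma\log H/(4n).\tag{4}$$

### Blocks

Fix a counter $q\in\{u,v\}$ and a scale $r$. Put $z_k=6r-k\ell$. The *bands* $I_k=[z_k,z_{k-1})$, $1\le k\le K$, divide $[5r,6r)$ from the top down. Band $k$ names the row $i(k)\equiv k\pmod n$.

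Write $[x]_b^{d}=\min(\max(x,b),d)-b$. On $\mathbb R^M$ define
$$\theta(X)=\tfrac52[x_q]_{2r}^{13r}+\begin{cases}0,&x_q<5r,\\ 3H(K-k)+\sum_{j=1}^3[x_{(i(k),j)}]_a^H,&x_q\in I_k,\\ 3HK,&x_q\ge6r.\end{cases}$$
The sum over $j$ lies in $[0,3H]$. Hence $\theta$ is nondecreasing in every variable, and its jumps are at most $6H$. Also $0\le\theta\le28r+3HK\le W$.

Let $\xi$ have independent coordinates with the logistic density $f(s)=e^{-s}/(1+e^{-s})^2$. This density is even, and satisfies $f(s)\le e^{-|s|}$ and $|f^{(h)}|\le C_hf$. The *block* of counter $q$ at scale $r$ is
$$\Theta(X)=\Theta^q_r(X)=W\,\mathbb E\,\theta(X+\sigma\xi).$$

**Lemma 2.** *A block is smooth, nonnegative, and nondecreasing in every variable. With constants independent of $r$, it has the following properties.*

*(a) Both $\Theta$ and $\|\nabla\Theta\|$ are at most $W^2$. Moreover $\|\nabla\Theta\|\le C\Theta/\sigma$, and $\|\partial^h\Theta\|\le C_h\sigma^{1-h}\|\nabla\Theta\|$ for $h\ge1$.*

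*(b) If $x_q\le7r/4$, then $\Theta\le1/W$. If $x_q\notin[7r/4,14r]$, then $\partial_q\Theta\le1/W$. If $x_{(i,j)}\le a/2$, then $\partial_{(i,j)}\Theta\le1/W$.*

*(c) If $3r\le x_q\le25r/2$, then $\partial_q\Theta\ge2W$.*

*(d) Every column $j$ satisfies $\sum_i\partial_{(i,j)}\Theta\le\frac25\partial_q\Theta$.*

*(e) Suppose $x_q$ lies in the middle half of $I_k$, and the three coordinates of row $i(k)$ lie in $[2a,H-a]$. Then $\sum_j\partial_{(i(k),j)}\Theta\ge2.9W$ and $\partial_q\Theta\le2.6W$.*

*Proof.* The block is the convolution of the nonnegative function $W\theta$ with a kernel. Its derivative $\partial_m\Theta$ is the convolution of the nonnegative measure $W\partial_m\theta$ with the same kernel. The derivatives of order $h$ of the kernel are bounded by $C_h\sigma^{-h}$ times the kernel. This gives (a).

Put $Z=X+\sigma\xi$. Differentiation gives
$$\partial_{(i,j)}\Theta=W\Pr\Big\{Z_q\in\bigcup_{k:\,i(k)=i}I_k\Big\}\Pr\{a<Z_{(i,j)}<H\},$$
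$$\partial_q\Theta=\tfrac52W\Pr\{2r<Z_q<13r\}+W\sum_{k=0}^K\frac{J_k}\sigma f\Big(\frac{z_k-x_q}\sigma\Big),$$
where $J_k\in[0,6H]$ is the mean jump at $z_k$. Part (d) follows at once. So does (c), since $r/\sigma\to\infty$.

In (b), the coordinate concerned is at distance at least $a/2$ from $[2r,13r]$ or from $[a,H]$. Each of the three quantities is therefore at most $W^2e^{-a/(2\sigma)}$. By (4), this is at most $W^{2-\sigma/2}\le1/W$.

In (e), both probabilities in the first formula tend to $1$ as $r\to\infty$. By (4), the sum in the second formula is at most
$$6H(K+1)e^{-\ell/(4\sigma)}\le H^{2-\sigma/(16n)}\to0.\qquad∎$$

### Ladders

A *ladder* on a counter is the family of its blocks at all scales. Given a profile for each counter, the *weak ladder potential* is
$$G(X)=\sum_m(x_m^2-x_m)+\sum_r\Theta^u_r(X)+\sum_r\Theta^v_r(X).\tag{5}$$

A strong potential also needs lower bounds on its higher derivatives. To obtain them we put a ladder on $u$ only, and let the coordinate $x_v$ supply the bounds. Fix an integer $p\ge1$ and set
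$$H_r=r^{p+1},\quad W_r=H_r^2,\quad \tau=r^{1/8},\quad h_0=32p+41,\quad \nu=\Big(1+\sum_{m\ne v}x_m^2\Big)^{1/(2h_0-2)}.$$
Then $\tau/\sigma\to0$ and $W^2\tau^{1-h_0}=1/r$.

Let $\psi$ be smooth and nondecreasing on $[0,\infty)$, with $\psi(s)=e^s-1-s$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. For a small $\varepsilon>0$, the *strong ladder potential* is
$$G(X)=G_0(X)+\sum_r\Theta^u_r\big(X+\tau\psi(x_v/\tau)\mathbf 1\big),\tag{6}$$
where
$$G_0(X)=\sum_{m\ne v}(x_m^2-x_m)+x_v^{h_0}+\varepsilon\,\nu^{h_0}\psi(x_v/\nu).$$

By Lemma 2(a),(b), the series in (5) and (6) converge locally uniformly with all their derivatives. We take $r_0$ so large that the sum of $1/W$ over all blocks is less than $1$.

**Lemma 3.** *The function (5) is a positive weak potential. The function (6) is a positive strong potential of order $h_0$. In both cases, if $m$ is a grid queue or a counter carrying a ladder, then*
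$$\partial_mG(X)=b_m(X)+\sum_{\rm blocks}(\partial_m\Theta)(X+\zeta\mathbf 1),\qquad \tfrac32x_m-1\le b_m\le3x_m-1,\tag{7}$$
*where the shift $\zeta$ of each block lies in $[0,\sigma]$.*

*Proof.* **Signs of the weights.** For (5), formula (7) holds with $b_m=2x_m-1$ and $\zeta=0$.

For (6), put $Q=\nu^{h_0}\psi(x_v/\nu)$. As a function of $(\nu,x_v)$, its derivatives of order $k$ are $O(\nu^{h_0-k})$, because $\psi$ is eventually constant. Moreover $\|\partial^k\nu\|\le C\nu^{1-k}$ and $|\partial_m\nu|\le x_m\nu^{3-2h_0}$. The chain rule gives
$$\|\partial^hQ\|\le C\nu^{h_0-h}\quad(h\le h_0),\qquad|\partial_mQ|\le Cx_m\quad(m\ne v).\tag{8}$$
Thus (7) holds when $\varepsilon$ is small. Also $\partial_vG\ge h_0x_v^{h_0-1}$, with equality at $x_v=0$.

In both cases, (7) and Lemma 2(b) now show that $\partial_mG\le0$ when $x_m=0$, and that $\partial_mG>0$ when $x_m\ge1$. All partial derivatives are at least $-1$, and their sum tends to infinity. Since $G\ge c\|X\|^2$ for large $X$, conditions (G1) and (G3) hold.

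**Condition (G2) for (5).** For large $X$ we have $\|\nabla G\|\asymp\|X\|+\sum\|\nabla\Theta\|$. Fix $\sigma_1$. The finitely many blocks with $\sigma\le\sigma_1$ have bounded derivatives. By Lemma 2(a), the other blocks contribute at most $CG/\sigma_1$ to $\|\nabla G\|$, and at most $C\|\nabla G\|/\sigma_1$ to $\|\partial^2G\|$. Since $\sigma_1$ is arbitrary, (G2) follows.

**Derivatives of (6).** Put $U=\nu+x_v$, which tends to infinity with $\|X\|$. Let $\hat\Theta_r$ be the term of scale $r$ in (6), and let $E_r$ be $\|\nabla\Theta^u_r\|$ evaluated at the shifted point. We claim that, for large $X$,
$$\|\partial^hG\|\asymp L_h:=U^{h_0-h}+\sum_rE_r\tau^{1-h},\qquad1\le h\le h_0.\tag{9}$$

The shift $\zeta=\tau\psi(x_v/\tau)$ has derivatives $\zeta^{(k)}=\tau^{1-k}\psi^{(k)}(x_v/\tau)$. In the chain rule for $\partial^h\hat\Theta_r$, a term containing $\partial^k\Theta$ is $O(E_r\sigma^{1-k}\tau^{k-h})$, by Lemma 2(a). The block does not depend on its $v$ coordinate, so the term with $k=1$ in $\partial_v^h\hat\Theta_r$ is exactly $E_r\zeta^{(h)}$. Therefore
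$$\|\partial^h\hat\Theta_r\|\le CE_r\tau^{1-h},\qquad \partial_v^h\hat\Theta_r=E_r\tau^{1-h}\big(\psi^{(h)}(x_v/\tau)+O(\tau/\sigma)\big).\tag{10}$$
Together, (8) and (10) give the upper bound in (9). For $h=1$, the lower bound follows by summing the partial derivatives.

Now let $2\le h\le h_0$. We have
$$\partial_v^hG_0\ge x_v^{h_0-h}+\varepsilon\nu^{h_0-h}\psi^{(h)}(x_v/\nu)\ge cU^{h_0-h}.$$
Indeed, $\psi^{(h)}(x_v/\nu)\ge1$ when $x_v\le\nu$, and the first term dominates when $x_v>\nu$ and $\varepsilon$ is small.

By (10), a scale with $\tau\ge x_v$ adds at least $\frac12E_r\tau^{1-h}$ to $\partial^h_vG$. The remaining scales satisfy
$$\sum_{\tau<x_v}E_r\tau^{1-h}\le U^{h_0-h}\sum_rW^2\tau^{1-h_0}\le2U^{h_0-h}/r_0 .$$
For large $r_0$ their contribution is absorbed by that of $G_0$. This proves (9).

The quantity $L_{h_0}$ is at most $1+2/r_0$, so $\partial^{h_0}G$ is bounded. For $1\le h<h_0$ and any fixed $r_1$,
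$$L_{h+1}\le(U^{-1}+r_1^{-1/8})L_h+C(r_1),\qquad L_h\ge U\to\infty .$$
Hence $L_{h+1}=o(L_h)$. The same splitting of the scales gives $L_1=o(G)$, because $G_0\ge cU^{h_0}$ for large $X$ and $E_r\le C\hat\Theta_r/\sigma$. ∎

### Behavior of the policy

In the next two lemmas $G$ is either (5) or (6), $q$ is a counter carrying a ladder, and $r$ is a scale of that ladder.

**Lemma 4.** *Consider a state in which every grid queue holds at most $H/2$ customers.*

*(a) If $x_q\ge3r$, then $\partial_qG\ge2W$, and the policy serves a counter or a subset of one row.*

*(b) If $x_q$ is within distance $1$ of the midpoint of $I_k$ and $q$ is served, then some queue of row $i(k)$ holds fewer than $2a$ customers.*

*Proof.* (a) Choose the scale $r'\ge r$ with $3r'\le x_q<12r'$. By Lemma 2(c), its block contributes at least $2W_{r'}\ge2W$ to $\partial_qG$.

Let $w\ge2W$ be the largest value of the block sum in (7) over the counters carrying a ladder. By Lemma 2(b), a counter attaining $w$ is nonempty, so its weight is at least $w$.

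There are at most two ladders. By Lemma 2(d) and (7), any subset of a column therefore has weight at most
$$\tfrac45w+\tfrac32nH<w.$$
Such a set is not selected.

(b) Otherwise row $i(k)$ is feasible, and by Lemma 2(e) its weight is at least $2.9W$. That lemma applies at the shifted point because $1+\sigma\le\ell/4$ and $H/2+\sigma\le H-a$.

By Lemma 2(b), the other blocks contribute at most $1$ to the weight of $q$. Hence $\partial_qG\le2.6W+18r+1<2.9W$, and $q$ is not served. ∎

**Lemma 5.** *Assume test traffic, put $\delta=(n\lambda-1)/2$, and let $r$ be large. Suppose that at a stopping time, relabelled as time $0$, we have $x_q\ge6r$ and every grid queue holds at most $H/4$ customers. Then, with conditional probability at least $1-1/r$, the following hold for all $0\le t\le H/4$:*

- *$x_q(t)>5r$;*
- *at most three customers depart in slot $t$;*
- *$\|X_t\|\ge\delta t-na$.*

*Proof.* Consider the event that, for every $t\ge0$, every grid queue receives at least $(1+\delta)t/n-a$ customers in the first $t$ slots. Since $(1+\delta)/n<\lambda$, the exponential maximal inequality for random walks bounds its failure probability by $3ne^{-ca}$. This is at most $1/r$, because $a\ge r^{2/3}$. We argue on this event. The arrivals to the counters may be arbitrary.

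Up to time $H/4$, the grid queues hold at most $H/2$ customers each. Let $t^*$ be the first time at which $x_q\le5r$. By Lemma 4(a), every slot $t\le H/4$ with $t<t^*$ serves a counter or a subset of one row. It follows that
$$S_t:=\sum_{i=1}^n\min_jx_{(i,j)}(t)\ \ge\ (1+\delta)t-na-t=\delta t-na\tag{11}$$
for $t\le\min(t^*,H/4)$. It remains to show that $t^*>H/4$.

Suppose not. Let $t_k$ be the first slot at whose end $x_q$ is below the midpoint of $I_k$. Then $t_1\le\dots\le t_K<t^*$. The counter falls by at most one per slot, so $t_k\ge r/3$ for $k\ge K/2$. For the same reason, Lemma 4(b) applies in slot $t_k$. Thus row $i(k)$ has minimum less than $2a$ at time $t_k$.

The bands $k+1,\dots,k+n$ name every row once. So every row has minimum less than $2a$ at some time in $[t_k,t_{k+n}]$. In each slot at most one row minimum decreases, and it decreases by at most one. Therefore
$$S_{t_k}\le2na+(t_{k+n}-t_k).$$
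Combine this with (11) and use $a=o(r)$. For $K/2\le k\le K-n$ we obtain
$$t_{k+n}\ge(1+\delta)t_k-3na\ge(1+\delta/2)\,t_k .$$
Iterating $K/(2n)$ times gives $t_K\ge(1+\delta/2)^{\sigma\log H}$. This exceeds $H$ for large $r$, because $\sigma\to\infty$. It contradicts $t_K<t^*\le H/4$. ∎

## Appendix C. Proofs of the lower bounds

**Proof of Proposition 1.** Given $y$, choose the scale $r$ with $6r\le y<24r$.

For $\Phi(y)=y^p$, use (6) and apply Lemma 5 to $u$. With probability at least $1-1/r$, the network stays nonempty until time $\lfloor r^{p+1}/4\rfloor$. Its backlog is then at least $\delta\lfloor r^{p+1}/4\rfloor-nr\ge y^p$.

For general $\Phi$ we may assume $\Phi(y)\ge y$. Put $\phi_r=\log\Phi(24r)$, so that $\log(24r)\le\phi_r=o(r)$. Use (5) with the profiles
$$H^u_r=r^4,\quad W^u_r=e^{27\phi_r};\qquad H^v_s=\exp(s^{1/3}),\quad W^v_s=(H^v_s)^2 .$$
Let $s$ be the least power of $4$ with $s\ge(4\phi_r)^3$. Then $s\to\infty$, $s=o(r^3)$, and $4\phi_r\le s^{1/3}\le6.5\phi_r$.

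While $x_v<6s$, Lemma 2(a),(b) gives
$$\partial_vG\le18s+1+\sum_{s'\le s}(W^v_{s'})^2\le18s+1+se^{26\phi_r}\le W^u_r .$$
By Lemmas 5 and 4(a), with probability at least $1-1/r$ the counter $u$ is nonempty and has weight at least $2W_r^u$ up to time $r^3$. On that event, $v$ is not served during this period unless it has reached $6s$.

Since $s=o(r^3)$ and $\lambda_v>0$, the counter $v$ reaches $6s$ by time $r^3$ with probability tending to $1$. At that moment every grid queue holds at most $r^3\le H^v_s/4$ customers.

Now apply Lemma 5 to $v$ at scale $s$. With probability at least $1-1/s$, the network stays nonempty for $\lfloor H_s^v/4\rfloor$ further slots. Its backlog is then at least
$$\delta\lfloor H^v_s/4\rfloor-ns\ge(H^v_s)^{1/4}\ge\Phi(24r)\ge\Phi(y).\qquad∎$$

**Proof of Theorem 2.** Use a potential from Proposition 1. The network is stable by Theorem 1.

With probability at least $e^{-Cy}$, each of the first $y$ slots brings at least two customers to $u$ and none elsewhere. The network then reaches a state covered by Proposition 1, without emptying. By (1),
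$$\pi\{\|X\|\ge\Phi(y)\}\ge e^{-Cy}\quad\text{for all large integers }y.\tag{12}$$

For (a), we may assume $\omega\ge1$. Take
$$\Phi(y)=\sup\{x\ge1:\sqrt{\omega(x)}\log x\le y\}.$$
This function is nondecreasing, and $\log\Phi(y)=o(y)$ because $\omega\to\infty$. For $y=\lceil\sqrt{\omega(x)}\log x\rceil$ we have $\Phi(y)\ge x$, and $e^{-Cy}\ge x^{-\omega(x)}$ when $x$ is large.

For (b), take $\Phi(y)=y^p$ with $p>1/\gamma$, and put $y=\lceil x^{1/p}\rceil$ in (12). ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1(a),(c). For necessity we use $\mathbb E_\pi F(\|X\|)\ge F(x)\pi\{\|X\|\ge x\}$.

If $F$ is not polynomially bounded, choose $x_j\uparrow\infty$ with $F(x_j)\ge x_j^{j+1}$. Apply Theorem 2(a) with $\omega=j$ on $[x_j,x_{j+1})$.

If $\log F(x)$ is not $O(x^\gamma)$, then $\log F(x)\ge2x^\gamma$ for arbitrarily large $x$. Apply Theorem 2(b).

In both cases $\mathbb E_\pi F(\|X\|)=\infty$. ∎

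**Proof of Theorem 3.** Sufficiency follows from Theorem 1(a),(b).

For necessity, use a potential from Proposition 1. With probability $c\Pr\{B\ge y\}$, the first slot brings at least $y$ customers to $u$ and none elsewhere. At most $n$ customers leave per slot. Hence, for all large $y$,
$$\mathbb ET_0\ge c\Pr\{B\ge y\}\,\Phi(y)/(2n).$$
It suffices to choose $\Phi$ so that the right side is unbounded.

If $B$ has no exponential moment, there are integers $y_1<y_2<\cdots$ with $\Pr\{B\ge y_j\}\ge e^{-y_j/j}$. Take
$$\Phi(y)=(1+y)\max\big(\{1\}\cup\{e^{y_j/j}:y_j\le y\}\big).$$
Then $\log\Phi(y)=o(y)$ and $\Pr\{B\ge y_j\}\Phi(y_j)\ge y_j$.

If $\mathbb EB^p=\infty$ for an integer $p$, then $y^{p+1}\Pr\{B\ge y\}$ is unbounded. Take $\Phi(y)=y^{p+1}$ and the strong potential. ∎

**Proof of Theorem 4.** In case (a), use (5) with $H_r=\exp(r^{\beta'})$ and $W_r=H_r^2$ on both counters, where $\beta<\beta'<1/2$. In case (b), use (6) with $p\ge\alpha+1$. In either case,
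$$H_{r/4}\Pr\{B\ge6r\}\ge r\quad\text{for all large }r.$$

With probability at least $1-e^{-r/5}$, the counter $u$ therefore reaches $6r$ by time $H_{r/4}/4$. When it first does so, every grid queue holds at most $H_r/4$ customers, and Lemma 5 applies.

Thus, except with probability at most $e^{-r/5}+1/r$, no slot in $[H_{r/4}/4,\,H_r/4]$ has more than three departures. These intervals cover all large times, and the failure probabilities are summable over the scales. The Borel–Cantelli lemma proves the first assertion. The second follows from the strong law for the arrivals to the grid. ∎

## Appendix D. The Hessian condition for weak potentials

Read in norm, the Hessian quotient condition of [7] asks that
$$\|\partial^2G(X+Y)-\partial^2G(X)\|=o(\|\partial^2G(X)\|)$$
for bounded $Y$. By Gronwall's inequality, this follows from $\|\partial^3G\|=o(\|\partial^2G\|)$. We modify (5) to obtain the latter without changing the queue process.

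Add two queues, with lengths $z=(z_1,z_2)$, that receive no traffic and conflict with all other queues. Include them in the first sum of (5). The argument of Lemma 3 gives a function $\eta(\|X\|)\to0$ such that, at all points $X-s\mathbf 1$ with $0\le s\le\sqrt{\|X\|}$,
$$\|\partial^2G\|+\|\partial^3G\|\le\eta\|\nabla G\|,\qquad\|\nabla G\|\le\eta G,\qquad E:=\sum_m\partial_mG\asymp\|\nabla G\|.$$

Let
$$\Pi(s_1,s_2)=2-\cos s_1\cos s_2-\cos2s_1.$$
This function is nonnegative, periodic, and even in each variable. Its Hessian never vanishes. Indeed, $\Pi_{22}=\Pi_{12}=0$ forces $s_1\in\frac\pi2\mathbb Z$, and then $\Pi_{11}=\pm4$.

Let $\tau\ge1$ be a smooth function of $\sum_mx_m^2$, the sum including the new queues. Let it tend to infinity so slowly that $\tau^2\eta\to0$, $\tau=o(\sqrt{\|X\|})$, and $\|\partial^h\log\tau\|=o(\|X\|^{-h})$ for $h=1,2,3$. Put
$$\zeta=\tau\,\Pi(z/\tau),\qquad\tilde G(X)=G(X-\varepsilon\zeta\mathbf 1).$$
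Then $\|\nabla\zeta\|=O(1)$, $\|\partial^2\zeta\|\asymp1/\tau$ and $\|\partial^3\zeta\|=O(\tau^{-2})$. Evaluating $\nabla G$ and $E$ at the shifted point, the chain rule gives
$$\nabla\tilde G=\nabla G-\varepsilon E\nabla\zeta,\qquad\|\partial^2\tilde G\|\asymp E/\tau,\qquad\|\partial^3\tilde G\|=O(E/\tau^2).$$

At $x_m=0$ we have $\partial_m\zeta=0$ by evenness. Also $\partial_mG\le0$ wherever the $m$th coordinate is nonpositive. So, for small $\varepsilon$, the function $\tilde G$ is a weak potential with $\|\partial^3\tilde G\|=o(\|\partial^2\tilde G\|)$.

On the face $z=0$, which the process never leaves, $\zeta$ and $\nabla\zeta$ vanish. There $\tilde G$ and $G$ define the same policy. ∎
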